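# ON THE COMPLEXITY OF THE MORSE RELATIONS IN QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove three theorems about the problem

$$\text{Min } \tfrac12x^TQx+q^Tx \ \text{ on } [0,1]^n,$$

where $Q,q$ are rational and written in binary. Suppose that some strongly stable Kuhn-Tucker points with distinct values are given, and that their stationary indices, listed by increasing value, form a fixed sequence $w$. ($\mathscr A$) For every $w$ we determine the complexity of finding a further Kuhn-Tucker point. If $w$ satisfies the ordered Morse relations, deciding whether there is one is NP-complete. Otherwise there is one, and finding it is complete for CLS, PLS, PPAD or the search class of Frege proofs, which contains PLS, PPA and PPP. The last case occurs exactly when neither the existence of a minimum nor the degree forces the missing point. ($\mathscr B$) Every Morse order given by a circuit on a grid of fixed dimension is realized exactly by such a program. ($\mathscr C$) The problems in these four classes can be encoded in Morse orders with the corresponding prescribed critical cells.

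## 1. Introduction, main results

Let $B=[0,1]^n$ and $f(x)=\frac12x^TQx+q^Tx$, with $Q$ symmetric and all data rational. The dimension $n$ is part of the input. We study

$$\mathscr P:\ \text{Minimize } f \text{ on } B. \tag{1.1}$$

Other rational boxes reduce to $B$ by rescaling. A point $x\in B$ is a *Kuhn-Tucker point* (KT point) if $\partial_if(x)\ge0$ whenever $x_i<1$ and $\partial_if(x)\le0$ whenever $x_i>0$. At such a point put

$$F=\{i\mid 0<x_i<1\},\qquad S=\{i\mid \partial_if(x)=0\}\supset F.$$

For (1.1), Kojima's criterion [13] says that $x$ is *strongly stable* if and only if the principal submatrices $Q_F$ and $Q_S$ are nonsingular and have the same number of negative eigenvalues. This number is the stationary index (*s.index*). If, in addition, $F=S$, then $x$ is *nondegenerate*. These properties can be tested in polynomial time.

Guddat, Jongen and Rueckmann [11] proved that, up to homotopy, the lower level set acquires a $k$-cell at a strongly stable KT point of s.index $k$. They deduced the Morse relations, and they argued that lower level sets carry finer information than the mapping degree used by Kojima. We measure this difference computationally.

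Let $w=(k_1,\dots,k_r)$, $r\ge0$, be a sequence of nonnegative integers. Three conditions on $w$ matter.

(W) $r\ge1$ and $k_1=0$.

(E) $\sum_i(-1)^{k_i}=1$.

(M) Condition (W) holds, and $\{2,\dots,r\}$ can be partitioned into pairs $i<j$ with $k_j=k_i+1$.

Suppose that all KT points are strongly stable with distinct values, and that $w$ lists their s.indices by increasing value. Then (W) follows from the theorem of Weierstrass, and (E) is the degree formula. Condition (M), which implies both, is the ordered form of the Morse relations (cf. Barannikov [1]). A list violating (M) is therefore incomplete, and we ask how hard it is to extend it.

**DEFINITION 1.1.** For fixed $w$, the problem NEXT$(w)$ is the following. Given $\mathscr P$ and strongly stable KT points $p_1,\dots,p_r$ of s.indices $k_1,\dots,k_r$, with $f(p_1)<\dots<f(p_r)$, find a KT point different from all $p_i$.

The new point may be of any kind.

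We recall the relevant classes of total NP search problems (cf. [18]). Reductions are polynomial-time and many-one. PLS, the class of descent methods, has the complete problem

$$\text{given circuits } h,P \text{ on } \{0,\dots,N\},\text{ find } u \text{ with } P(h(u))\ge P(u). \tag{1.2}$$

PPAD, the class of oriented pathfollowing, has the complete problem

$$\begin{gathered}\text{given circuits } e:\{0,\dots,N\}\to\{1,\dots,N\} \text{ and } e' \text{ in the opposite direction,}\\ \text{find } u \text{ with } e'(e(u))\ne u \text{ or } y \text{ with } e(e'(y))\neq y.\end{gathered}\tag{1.3}$$

Further, CLS $=$ PLS $\cap$ PPAD [6]. The classes PPA and PPP correspond to the parity argument and the pigeonhole principle.

The last class concerns closed prenex quantified Boolean formulas, whose matrix is a circuit with the quantified variables as input gates. Their truth values obey two rules. A formula without quantifiers has the value of its circuit. The value of $\exists x\psi$, resp. $\forall x\psi$, is the disjunction, resp. conjunction, of the values of the two distinct formulas $\psi|_{x=0}$ and $\psi|_{x=1}$.

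**DEFINITION 1.2** (Thapen [18]). A total NP search problem belongs to FREGE if there is a polynomial-time algorithm which asks for truth values of such formulas and, whatever the answers, either outputs a solution or collects answers violating one of the rules.

We use two known facts.

(F1) FREGE is closed under reductions and contains PLS, PPA and PPP, hence also PPAD [18, Sections 3 and 5].

(F2) A problem belongs to FREGE if its totality is provable in the bounded arithmetic theory $U^1_2$ [4] from true universal sentences about polynomial-time functions.

Indeed, the provably total NP search problems of $U^1_2$ reduce to the consistency problem for Frege proofs [3], which is complete for FREGE [18, Section 9]. The universal sentences are handled by admitting their nonexistent counterexamples as solutions.

**THEOREM A** (Classification Theorem). *Fix $w$. If* (M) *holds, then deciding whether an instance of* NEXT$(w)$ *has a solution is* NP*-complete. If* (M) *fails, then a solution always exists, and* NEXT$(w)$ *is complete for the following class:*

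| | (E) fails | (E) holds |
|---|---|---|
| **(W) fails** | CLS | PLS |
| **(W) holds** | PPAD | FREGE |

For example, given two strongly stable local minima and a higher point of s.index three, finding any fourth KT point is at least as hard as every problem in PLS, PPA and PPP. Relative to suitable oracles, none of these three classes contains another (see [10], [18, Section 2]).

For the empty sequence, Theorem A is the theorem of Fearnley, Goldberg, Hollender and Savani [7] that finding a KT point of (1.1) is CLS-complete. This is the closest earlier result. Kontogiannis, Panageas and Pollatos [14] obtain PLS-hardness in constrained optimization by requiring second-order conditions of the output. In Theorem A the output condition is always of first order, and the complexity is governed by the indices of the points already known.

The lower bounds rest on two further theorems. A *grid* is a box $\prod_{i=1}^d[0,N_i]$ divided into unit cubes and their faces, with the $N_i$ written in binary.

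**DEFINITION 1.3.** A *Morse order* is a function $\rho$ from cells to nonnegative integers such that $\rho(\sigma)\le\rho(\tau)$ whenever $\sigma$ is a face of $\tau$, and every nonempty fibre is either a single cell, called *critical*, or a *pair* consisting of a cell and one of its facets.

This is a form of Forman's discrete Morse function [8].

**THEOREM B** (Realization Theorem). *Fix $d$. From a Boolean circuit computing a Morse order on a $d$-dimensional grid, one can construct in polynomial time a problem $\mathscr P$ whose KT points correspond bijectively to the critical cells. The bijection is computable in polynomial time in both directions. Every KT point is strongly stable, its s.index is the dimension of its cell, and the values of $f$ at these points are ordered as those of $\rho$.*

**THEOREM C** (Cancellation Theorem). *Fix $w$ and $R\in$* FREGE. *Suppose that $R\in$* PLS *if* (W) *fails, and that $R\in$* PPAD *if* (E) *fails. From an instance of $R$ one can construct in polynomial time a circuit for a Morse order on a grid, whose dimension depends only on $w$, together with critical cells of dimensions $k_1,\dots,k_r$ in increasing order of $\rho$. From every other critical cell, a solution of the instance can be computed in polynomial time.*

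Theorem B uses the penalty technique of [7] and Yarotsky's approximation of the square [20]. Theorem C uses expansions in the sense of Whitehead [19] and a confluence argument in the manner of Newman [16]. For the upper bound in FREGE we adapt the pairing of Bauer and Edelsbrunner [2].

Section 2 collects the lemmas. The three theorems are proved in Section 3, and Section 4 applies them to the individual Morse inequalities.

## 2. Lemmas and preliminary results

The letter $C$ denotes sufficiently large numbers computable from the data in polynomial time. Every "sufficiently small" parameter below can likewise be chosen with polynomially many bits. Unless stated otherwise, $\|\cdot\|$ is the maximum norm. We use the standard size bounds and algorithms for linear programs [17] and convex quadratic programs [15].

Call $x\in B$ an *$\varepsilon$-KT point* if $\partial_if(x)\ge-\varepsilon$ whenever $x_i\le1-\varepsilon$, and $\partial_if(x)\le\varepsilon$ whenever $x_i\ge\varepsilon$.

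**LEMMA 2.1.** *If $\varepsilon\le1/C$, then from a rational $\varepsilon$-KT point one can compute in polynomial time a KT point within distance $C\varepsilon$.*

PROOF. For each $i$, one of the three linear conditions

$$(x_i=0,\ \partial_if\ge0),\qquad(x_i=1,\ \partial_if\le0),\qquad(0\le x_i\le1,\ \partial_if=0)$$

holds up to $\varepsilon$. The least possible violation of the resulting system is the value of a linear program, so it is zero or exceeds $1/C$. Hence it is zero. A nearest solution is found by linear programming, and Hoffman's error bound gives the distance. ∎

**LEMMA 2.2.** *If the special case of* NEXT$(w)$ *with nondegenerate $p_i$ is total, then* NEXT$(w)$ *is total and reduces to it.*

PROOF. Add $\sum_i\delta^ix_i$ to $f$, and consider a listed point $p$ with its sets $F,S$. There is a radius $\varrho=1/C$ such that, for small $\delta$, every KT point within distance $\varrho$ of $p$ agrees with $p$ outside $S$ and is free in the coordinates $F$. Eliminate these free coordinates. The Schur complement of $Q_F$ in $Q_S$ is positive definite, so the KT conditions become those of a strictly convex program on an orthant.

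There is therefore exactly one such point $p'$. It is computable, and $\|p'-p\|\le C\delta$. Its sets $F',S'$ lie between $F$ and $S$, so it is strongly stable with the same s.index. For $i\notin F'$, the $i$th derivative at $p'$ is a polynomial in $\delta$ determined by $p$ and $F'$. Its coefficients have polynomial length, and the coefficient of $\delta^i$ is one. Thus it is nonzero for small $\delta>0$, and $p'$ is nondegenerate.

The order of the values is preserved. Any other KT point of the perturbed problem has distance at least $\varrho$ from the $p_i$, and Lemma 2.1 turns it into a solution. ∎

With $\delta=0$ the same argument shows that the $p_i$ are isolated. The KT set is a union of the rational polytopes in Lemma 2.1. Hence any rational solution can be replaced by a vertex of its polytope, which is a solution of polynomial length.

In the next lemma, a *simplex* is a nonempty subset of $\mathscr G$.

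**LEMMA 2.3.** *Let $p_1,\dots,p_r$ be nondegenerate. There are a finite set $\mathscr G$ with names of polynomial length, a partial pairing of simplices with facets, and a nonnegative integer key for each simplex, with the following properties.*

(i) *Partners have equal keys. Every facet of a simplex, other than its partner, has a smaller key.*

(ii) *There are computable unpaired simplices $c_1,\dots,c_r$ of dimensions $k_1,\dots,k_r$, with increasing keys.*

(iii) *From any other unpaired simplex one can compute a further KT point.*

*On simplices of bounded dimension all computations take polynomial time.*

PROOF. The elements of $\mathscr G$ will be convex piecewise linear functions on $B$, of two kinds.

*Ordinary functions.* Choose $C_0>0$ with $|f(x)-f(y)-Df(y)(x-y)|\le C_0\|x-y\|^2$. Let $\eta$ be a small power of $\frac12$, and let $\omega$ interpolate $t^2$ linearly at $0,\eta,2\eta,4\eta,\dots,1$. For $y\in B\cap\eta\mathbf Z^n$ put

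$$g_y(x)=f(y)+Df(y)(x-y)+2C_0\,\omega(\|x-y\|).$$

If $y(x)$ is obtained by rounding $x$ down, then

$$g_y(x)\ge f(x)+C_0\|x-y\|^2,\qquad g_{y(x)}(x)\le f(x)+3C_0\eta^2. \tag{2.1}$$

*Special functions.* At a listed point $p$ of s.index $k$, choose rational linear coordinates $\xi=(\xi^-,\xi^+,\xi^0)$ centred at $p$. Here $\xi^0\ge0$ measures the distances to the active bounds, and the other coordinates diagonalize $Q_F$. Then

$$f=f(p)-\sum_{i=1}^ka_i(\xi_i^-)^2+\sum_ib_i(\xi^+_i)^2+\sum_i\xi_i^0\bigl(\mu_i+O(\|\xi\|)\bigr),$$

with $a_i,b_i,\mu_i>0$. Choose $\varrho$ so small that the $\varrho$-neighborhoods of the listed points are disjoint and that, on each of them, $V=(\xi^-,-\xi^+,-\xi^0)$ is a feasible direction with

$$Df(x)V\le-\|x-p\|^2/C. \tag{2.2}$$

Put $\lambda_j=\xi_j^-$ for $1\le j\le k$, and $\lambda_0=-\sum_j\xi_j^-$. Define

$$g_{p,j}=f(p)+\delta(\lambda_j-1)+L(\|\xi^+\|_1+\|\xi^0\|_1),\qquad 0\le j\le k.$$

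For large $L$, independent of $\delta$, we have on all of $B$

$$g_{p,j}(x)-f(x)\ge\|x-p\|^2/C-C\delta. \tag{2.3}$$

We choose $\delta$ small after $\varrho$ and $L$, and then $\eta$ small after $\delta$.

*The pairing.* Let $m(x)$ be the least value at $x$ of $g_{y(x)}$ and the special functions. The first of them attaining it is the *pivot* at $x$. For a simplex $\sigma$ let $v=\min_B\max_{g\in\sigma}g$, and let $x$ be the lexicographically first minimizer. Both are found by linear programming.

If $m(x)<v$, pair $\sigma$ with the simplex obtained by adding or removing the pivot. By convexity, adding or removing a function with $g(x)<v$ does not change $(v,x)$, so this is a pairing. The key is $(v,x,s)$, ordered lexicographically, where $s$ is the size of $\sigma$, not counting the pivot if $\sigma$ is paired. These triples have polynomial length and can be coded monotonically by integers. Passing to a facet does not increase $(v,x)$, and (i) follows.

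*The unpaired simplices.* Let $\sigma$ be unpaired. Every $g\in\sigma$ satisfies $g(x)\le m(x)$, and no feasible direction at $x$ strictly decreases all of them. By (2.1), an ordinary $g_y\in\sigma$ has $\|x-y\|<2\eta$, so its subgradients at $x$ are within $C\eta$ of $Df(x)$. By (2.3), a special $g_{p,j}\in\sigma$ forces $\|x-p\|<\varrho$.

Case 1: $x$ has distance at least $\varrho$ from all listed points. Only ordinary functions occur. Testing coordinate directions shows that $x$ is a $C\eta$-KT point, and Lemma 2.1 gives a further KT point.

Case 2: $0<\|x-p\|<\varrho$. A special function in $\sigma$ has the least $\lambda_j(x)$, which is negative unless $\xi^-=0$. Hence it strictly decreases along $V$. If an ordinary function occurs, then $f(x)\le m(x)\le g_{p,0}(x)$. Since $g_{p,0}(p)=f(p)-\delta$, this gives $\|x-p\|\ge\delta/C$. By (2.2), the ordinary functions then strictly decrease along $V$ as well. So this case is impossible.

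Case 3: $x=p$. Only the $g_{p,j}$ can occur. Any proper nonempty subset of them has a common descent direction in $\xi^-$. The full set has the unique minimizer $p$, has the value $f(p)-\delta$, and is unpaired. This proves (ii) and (iii). ∎

We turn to the tools for Theorem B. A *smooth circuit* consists of rational affine operations and gates $\operatorname{sq}(t)=\max(t,0)^2$. It can form products, since $t^2=\operatorname{sq}(t)+\operatorname{sq}(-t)$.

An *absolute-value circuit* has gates $y_j=|\ell_j|$, with $\ell_j$ affine in $x,y_1,\dots,y_{j-1}$, and an affine output $\ell_0$. An *$\varepsilon$-run* at $x$ consists of numbers $y_j$ and slopes $s_j\in[-1,1]$ such that

$$\bigl|y_j-|\ell_j|\bigr|\le2\varepsilon,\qquad s_j=\operatorname{sign}\ell_j\ \text{ if }|\ell_j|>\varepsilon.$$

Its *gradient* is computed by the chain rule with $dy_j=s_j\,d\ell_j$. Note that $|s_jy_j-\ell_j|\le4\varepsilon$.

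**LEMMA 2.4.** *Let a smooth circuit compute $G$ on a box $\Omega$, and let a bound for all its intermediate values be given. For $\eta>0$ one can construct in polynomial time an absolute-value circuit and $\varepsilon>0$ such that the gradient of every $\varepsilon$-run at $x\in\Omega$ is within $\eta$ of $DG(x)$.*

PROOF. First consider $\operatorname{sq}(t)$ for $|t|\le M$. Put $b_j=2^{-j}M$ and

$$y_0=\tfrac12(t+|t|),\qquad y_j=|y_{j-1}-b_j|\quad(1\le j\le k),$$

with output $\sum_{j=1}^k(2b_jy_{j-1}-b_j^2)$. With exact gates, $0\le y_j\le b_j$ and the output is $y_0^2-y_k^2$. In an $\varepsilon$-run, each $y_j$ changes by $O(k\varepsilon)$.

Let $D_j$ be the derivative of the output with respect to $y_j$ in the run. Then $D_k=0$ and $D_{j-1}=2b_j+s_jD_j$, so

$$D_{j-1}-2y_{j-1}=s_j(D_j-2y_j)+2(s_jy_j-\ell_j).$$

Hence $|D_0-2y_0|\le2b_k+O(k\varepsilon)$. If $s$ is the slope of the gate $|t|$, then $(1+s)y_0=2\max(t,0)+O(\varepsilon)$. Thus both the value and the derivative $\frac12(1+s)D_0$ have error at most $\delta$, for $k$ and $\log(1/\varepsilon)$ of order $\log(M/\delta)$.

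Now replace every gate sq in this way, with $M$ exceeding the given bound by one. By induction along the circuit, the errors in values and gradients are at most $C\delta$, where $C$ depends only on the original circuit and $M$. Take $C\delta<\min(1,\eta)$. ∎

**LEMMA 2.5.** *Given an absolute-value circuit, a box $\Omega$, $0<\varepsilon\le1$ and $W_0\ge4$, one can compute in polynomial time bounds $M_j$ and weights $W_j\ge W_0+12\sum_{i>j}W_i$ such that*

$$E=\ell_0+\sum_{j\ge1}W_j\bigl[(u_j-\ell_j)^2+(v_j+\ell_j)^2-\ell_j^2\bigr],\qquad y_j:=u_j+v_j,\quad u_j,v_j\in[0,M_j],$$

*has the following properties. Its Hessian in $(u,v)$ is at least the identity. The function $\tilde E(x)=\min_{u,v}E$ is $C^1$, and its gradient at each $x\in\Omega$ is that of an $\varepsilon$-run.*

PROOF. Choose successively $M_j\ge2+\max|\ell_j|$, the maximum being over the box of the preceding variables. For fixed $x$, the quadratic part of the $j$th bracket is at least

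$$\tfrac12(u_j^2+v_j^2)-C\sum_{i<j}(u_i^2+v_i^2).$$

Weights decreasing by a sufficiently large factor therefore give the Hessian bound. Hence $\tilde E$ is $C^1$, with gradient $D_xE$ at the minimizer.

At that minimizer, let $\gamma_j$ be the partial derivative with respect to $y_j$ of $\ell_0$ and the terms with index greater than $j$. Put $\theta_j=\gamma_j/(2W_j)$. If $|\theta_j|\le1$, the KT conditions give

$$u_j=\max(\ell_j-\theta_j,0),\qquad v_j=\max(-\ell_j-\theta_j,0). \tag{2.4}$$

The derivative of the $j$th term with respect to $\ell_j$ is then

$$2W_j(\ell_j-u_j+v_j)=\gamma_js_j,\qquad s_j=\operatorname{clip}(\ell_j/|\theta_j|). \tag{2.5}$$

Here clip is the projection onto $[-1,1]$, and $s_j=\operatorname{sign}\ell_j$ if $\theta_j=0$. Thus the $\gamma_j$ obey the backward chain rule with slopes $s_j$. By downward induction they are bounded independently of the weights, and large weights ensure $|\theta_j|\le\varepsilon$ at each step. By (2.4) and (2.5), we have an $\varepsilon$-run with gradient $D_xE$. ∎

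The remaining lemmas serve Theorem C. Fix a search problem $R$ and an instance of it.

A *complex* is a finite regular cell complex whose closed cells are simplices. Different simplices may have the same vertices, so complexes can be glued along subcomplexes. Our complexes have dimension bounded independently of the instance. Their cells have names of polynomial length, and names can be recognized and faces listed in polynomial time.

Morse orders are defined as on grids, with $\rho$ and the partner of a cell computable in polynomial time. We describe an order by saying in which sequence the pairs and critical cells are added. The function $\rho$ is then a lexicographic code for the position in that description, with ties broken by names.

A critical cell is *revealing* if a solution of the instance can be read off from it in polynomial time. Write $L\nearrow Z$ if $Z$ is built from its subcomplex $L$ by such an order, using only pairs and revealing cells. Let $cL$ be the cone with a new apex $c$, let $\Sigma L$ be the union of two cones on $L$, and let $L^+$ be $L$ with a new isolated vertex. The relation $\nearrow$ is transitive and satisfies:

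(R1) If $L\nearrow Z$ and $Y\cap Z=L$, then $Y\nearrow Y\cup Z$.

(R2) If $L\nearrow L'\subset Y$, then $Y\cup cL\nearrow Y\cup cL'$.

(R3) If $L\nearrow Z$, then $L^+\nearrow Z^+$ and $\Sigma L\nearrow\Sigma Z$.

For (R1) repeat the given steps, and for (R2) take their cones. Rule (R3) follows from these two. The rules also apply to exponentially many indexed copies, treated in the order of their indices.

**LEMMA 2.6.** *If $R\in$* FREGE, *there is a two-dimensional complex $K$ containing an edge $ab$ such that $\{a,b\}\nearrow K$, where $\{a,b\}$ consists of the two vertices alone.*

PROOF. By remembering answers and padding, we may assume that the algorithm of Definition 1.2 asks exactly $m$ questions, each of size at most $m$. Identify its answer strings with integers $0\le\alpha<2^m$, the first answer being the leading bit. Let $\Psi(\alpha)$ be the corresponding list of questions.

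*Terms.* A term is a constant $0$ or $1$, a formula $\psi$ of size at most $m$, or an expression $A\circ\psi$ or $e\circ A$. Here $A$ is a term, $e$ is a constant and $\circ\in\{\wedge,\vee\}$. Constants have depth zero, the depth of a formula is its number of quantifiers, and $\circ$ adds one to the larger depth. We allow depth at most $m$, so terms have polynomial length.

To *advance* a nonconstant term, proceed as follows.

- Replace a formula without quantifiers by its value.
- Replace any other formula by the disjunction or conjunction given by its rule.
- In $A\circ A'$, advance the first nonconstant operand, or evaluate if both are constant.

Advancing does not increase the depth. Give constants weight $0$, formulas with $l$ quantifiers weight $3^{l+1}$, and each $\circ$ weight $1$. Then advancing decreases the total weight.

*Vertices.* A state is a tuple $(\alpha;A)$, with $0\le\alpha\le2^m$ and $A=(A_1,\dots,A_m)$ a list of terms. Its *parent* is obtained by advancing the first nonconstant term. If all terms are constant, the parent is $b$ when the binary number $A_1\cdots A_m$ is at least $\alpha$, and is $a$ otherwise. Starting from $\{a,b\}$, add the states in order of weight, each paired with an edge to its parent.

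*Links.* Suppose that distinct vertices $u,v$ are joined by a computable walk of bounded length along existing edges. Extract a simple path $P$. Add a new cone $cP$ by pairs, and then a new edge $uv$ paired with a triangle $cuv$. We call this *linking* $u$ and $v$; if $u=v$, nothing is added. We make four families of links. Each of the first three is treated in order of total weight.

1. Link each state $U$ to the state $U^i$ obtained by advancing any nonconstant term $A_i$. Let $j$ be the first nonconstant position. If $i=j$, use the parent edge. Otherwise use the walk $U,\ U^j,\ (U^j)^i=(U^i)^j,\ U^i$. It consists of two parent edges and an earlier link.

2. For $\alpha<2^m$, say that $A$ *excludes* $\alpha$ in either of two cases:

   (a) some $A_i$ is a constant or a formula without quantifiers, with value different from the bit $\alpha_i$;

   (b) for distinct $i,j,l$ with $\alpha_i\ne\alpha_j\circ\alpha_l$, the term $A_i$ equals $A_j\circ A_l$ or is a formula which advances to it.

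   Link $(\alpha;A)$ to $(\alpha+1;A)$ whenever $A$ excludes $\alpha$. If all terms are constant, these states have the same parent. Otherwise we can advance one or two terms and preserve exclusion. In case (a), advance any nonconstant term. In case (b), advance $A_i$ alone if it is a formula, and otherwise advance it together with the first nonconstant one of $A_j,A_l$. If both are constant, advancing $A_i$ leads to case (a). Family 1 and an earlier link now provide the walk.

3. Link $(\alpha;A)$ to $(\alpha;A')$ whenever, for some $0\le i\le m$, the number $\alpha$ is divisible by $2^{m-i}$ and the lists agree in their first $i$ terms. If all terms are constant, the parents agree. Otherwise advance a nonconstant term, doing so in both lists if it is among the first $i$, and use an earlier link.

For each $\alpha<2^m$, the algorithm either finds a violated rule or outputs a solution. In the first case $\Psi(\alpha)$ excludes $\alpha$, so $(\alpha;\Psi(\alpha))$ and $(\alpha+1;\Psi(\alpha))$ are linked. In the second case we add an edge between them as a revealing critical cell.

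4. Link $b$ to $(\alpha;\Psi(\alpha))$ for $\alpha=0,1,\dots,2^m-1$, and finally to $a$. To begin, $b$ is the parent of $(0;0,\dots,0)$, which is linked to $(0;\Psi(0))$ by family 3. To pass from $\alpha$ to $\alpha+1<2^m$, use the edge just obtained and then family 3. This is allowed: if $\alpha$ and $\alpha+1$ first differ in bit $i$, their first $i$ questions agree and $2^{m-i}$ divides $\alpha+1$. At the end we reach $(2^m;\Psi(2^m-1))$. It is linked to $(2^m;0,\dots,0)$, whose parent is $a$.

The last link is the edge $ab$. ∎

For fixed finite complexes with base point, write $L\approx L'$ if some $Z$ contains copies of both, with a common base point, such that $L\nearrow Z$ and $L'\nearrow Z$. This relation is transitive: glue the two larger complexes along the middle one and apply (R1). By (R3) it is preserved by $\Sigma$ and by $L\mapsto L^+$. Let $o$ denote the one-point complex.

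**LEMMA 2.7.** (i) *If $R\in$* FREGE, *then $(\Sigma(L^+))^+\approx\Sigma L$.*

(ii) *If $R\in$* PPAD, *then $o^+\approx o$.*

PROOF. (i) Let $Y=\Sigma L$, with poles $a,a'$. Then $(\Sigma(L^+))^+=Y\cup c\{a',a\}\cup\{b\}$. Attach $K$ along $\{a,b\}$ and put

$$Z=Y\cup K\cup c(\{a'\}\cup ab).$$

From $(\Sigma(L^+))^+$ we reach $Z$ by adding $K$ and applying (R2) to $\{a',a\}\nearrow\{a'\}\cup ab$. From $Y$ we first add the pairs $(c,a'c)$ and $(b,cb)$. We then add $K$ and apply (R2) to $\{a',b\}\nearrow\{a'\}\cup ab$.

(ii) Reduce the instance to (1.3). Take an edge $aa'$ with base point $a$. For $0\le u\le N$ attach a copy $K_u$ of $K$, with distinguished edge $ab_u$, and let $T$ be the tree formed by these edges. Obtain $Z$ by adding the cones $c_u(\{a'\}\cup T)$, $0\le u\le N$.

To build $Z$ from $\{a\}$, add the pair $(a',aa')$, all pairs $(c_u,a'c_u)$, all pairs $(b_u,c_ub_u)$, and all $K_u$. Complete the cones by (R2), using that a tree is built by pairs from any of its vertices.

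To build $Z$ from $\{a,b_0\}$, add $a'$ and the $c_u$ as before. Whenever $e'(e(u))=u$, add the pair $(b_{e(u)},c_ub_{e(u)})$. These vertices are distinct. A remaining vertex $b_y$, $y\ge1$, satisfies $e(e'(y))\ne y$, so we add it as a revealing cell. The remaining edges $c_ub_{e(u)}$ are revealing too, and we add them next. Finally add the $K_u$ and complete the $u$th cone from $\{a',b_{e(u)}\}$. ∎

**LEMMA 2.8.** *Let a complex $Z$ of dimension at most $D$ carry two Morse orders, and let $v$ be a given critical vertex of the second. One can construct a Morse order on a grid of dimension $2D+2$ whose critical cells are:*

(i) *one for each critical cell of the first order, with the same dimension and in the same sequence;*

(ii) *one for each critical cell other than $v$ of the second order.*

*The order and both directions of the correspondence are computable in polynomial time.*

PROOF. Name the cells of $Z$ by integers in the path $P=[0,N]$, and put $I=[0,1]$. We use two observations about subcomplexes of a grid $X$.

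(S1) If $Y\subset Y'$ and $p$ is a vertex of $P$, then $Y'\times P$ is built from $(Y\times P)\cup(Y'\times p)$ by pairs. Treat the cells of $Y'\setminus Y$ in order of dimension, moving away from $p$. In particular, a grid is built by pairs from any vertex.

(S2) Suppose $Y\subset X$ has a Morse order with a critical vertex $y$. Then $(Y\times I)\cup(X\times1)$ is built from $Y\times0$ with critical cells $\xi\times I$, where $\xi\ne y$ is critical in $Y$. Start with the pair $(y\times1,y\times I)$, build $X\times1$, and follow the order of $Y$.

Put $X_0=P$ and $X_i=X_{i-1}\times P\times I$. For a subcomplex $L\subset Z$, let $L_0\subset X_0$ be its vertex set, and define

$$L_i=(L_{i-1}\times P\times0)\ \cup\bigcup_{\tau\in L,\ \dim\tau=i}\bigl[((\partial\tau)_{i-1}\times\tau\times I)\cup(X_{i-1}\times\tau\times1)\bigr].$$

In the products, $\tau$ stands for its name, a vertex of $P$. Each cell of $Z_i$ has a computable *owner* in $Z$, and it lies in $L_i$ exactly when its owner lies in $L$. A vertex of $Z_0$ owns itself, cells in the first term inherit their owner, and the other cells are owned by the indicated $\tau$.

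We claim that a step $L\subset L'$ involving cells of dimension at most $i$ lifts to a construction of $L'_i$ from $L_i$. A pair lifts to pairs only. A critical cell lifts to pairs and one critical cell of the same dimension. This is clear for $i=0$. For $i>0$ there are three cases.

*The new cells have dimension less than $i$.* Use the induction hypothesis over $0\in P$, and then (S1).

*The new cell is a critical $i$-simplex $\tau$.* Its boundary has a Morse order with two critical cells, of dimensions $0$ and $i-1$. By induction, so has $(\partial\tau)_{i-1}$. Apply (S2).

*The step is a pair $(\sigma,\tau)$ with $\dim\tau=i$.* The complex $H=\partial\tau\setminus\{\sigma\}$ is a cone, so $H_{i-1}$ has an order with a single critical vertex. By (S2), add $H_{i-1}\times\tau\times I$ and $X_{i-1}\times\tau\times1$. For the cells $\xi\in Z_{i-1}$ owned by $\sigma$, in order of dimension, add the pairs $(\xi\times\tau\times0,\ \xi\times\tau\times I)$. Finish by (S1) with $p=\tau$.

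This proves the claim. The recursion has bounded depth, so both orders lift to computable orders on $Z_D$. On the grid $X_D\times I$, build $Z_D\times0$ by the first order. Then apply (S2) with the second order and the lift of $v$. Finally add the pairs $(\xi\times0,\xi\times I)$, $\xi\notin Z_D$, in order of dimension. ∎

## 3. Proof of Theorems A, B, C and comments

**Proof of Theorem A.** We use Theorems B and C, whose proofs do not depend on Theorem A.

*Lower bounds.* If (M) fails, Theorem C followed by Theorem B reduces every problem of the class in the table to NEXT$(w)$.

Suppose that (M) holds, and let a Boolean formula be given. For every pair $i<j$ in (M), attach a $k_j$-simplex $\tau_j$ to a base point by one vertex, and let $\tau_i$ be the opposite facet. Without the cells $\tau_2,\dots,\tau_r$, this complex is a cone. Build that cone from the base point by pairs, and add $\tau_2,\dots,\tau_r$ as critical cells. Then attach a pendant edge for each truth assignment. Pair it with its new vertex unless the assignment satisfies the formula, in which case both cells are critical.

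The entire complex is a cone, so it has a second order with just one critical vertex. By Lemma 2.8 and Theorem B we obtain an instance of NEXT$(w)$ which is solvable exactly when the formula is satisfiable. Membership in NP follows from the observation after Lemma 2.2.

*Upper bounds.* By Lemma 2.2 we may take the $p_i$ to be nondegenerate.

Case 1: (W) *fails.* If $r>0$, a direction of negative curvature in the free coordinates at $p_1$ gives a point with value below $f(p_1)-1/C$. If $r=0$, start anywhere. Perform coordinate descent on a sufficiently fine grid, admitting only points whose value is at most that of the rounded starting point. This is a problem in PLS. Lemma 2.1 rounds any local optimum to a KT point lower than all listed ones.

Case 2: (E) *fails.* Let $[z]$ be the projection of $z$ onto $B$, and put

$$\Gamma(z)=Q[z]+q+z-[z].$$

The zeros of $\Gamma$ correspond to the KT points. This map is piecewise affine, with determinant $\det Q_F$ on a piece with free set $F$. Consider

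$$\Gamma(z)+t(1,\dots,1)^T=(\delta,\delta^2,\dots,\delta^n)^T,\qquad0\le t\le T.$$

For small $\delta$, the right side avoids the images of all faces on which the left side has rank less than $n$. The solutions therefore form polygonal arcs and loops, whose consecutive vertices are computed by linear algebra. They can be oriented so that $t$ increases where the determinant is positive and decreases where it is negative [5].

For large $T$ there is one endpoint at $t=T$. It has $z<0$ and is a sink. Each $p_i$ gives exactly one nearby endpoint at $t=0$, a source if $k_i$ is even and a sink otherwise. Merge these known endpoints into one vertex. Its outdegree minus its indegree is $\sum_i(-1)^{k_i}-1\ne0$. Given one unbalanced vertex in a directed graph with computable neighbor lists, finding another is in PPAD [9]. Any other endpoint yields a further KT point by Lemma 2.1.

If both (W) and (E) fail, Cases 1 and 2 give membership in CLS.

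Case 3: (W) *holds and* (M) *fails.* We assume that there is no further KT point and derive (M) by an argument to which (F2) applies.

Take chains over $\mathbf F_2$ on the simplices of Lemma 2.3. Include the empty simplex $c_0$, unpaired, of dimension $-1$ and with the least key. Only dimensions up to $\max_ik_i+2$ are needed, and the unpaired simplices there are $c_0,\dots,c_r$. Call the larger member of a pair *upper*. Lemma 2.3(i) makes the following linear system triangular.

(T) In each dimension there is exactly one cochain $u$ with prescribed values on unpaired and upper simplices, and with prescribed values $u(\partial\tau)$ for upper $\tau$.

Thus there is a linear map $\pi$ onto the span of the $c_i$ with $\pi c_i=c_i$ and $\pi\tau=\pi\partial\tau=0$ for upper $\tau$. Put $\partial'c_i=\pi\partial c_i$. Induction on the key shows that $\pi\sigma$ involves no key larger than that of $\sigma$. Hence $\partial'c_j$ involves only cells $c_i$ with $i<j$, of dimension one less.

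The same induction gives $\pi\partial=\partial'\pi$. This is immediate on unpaired and upper simplices, and any other simplex is the boundary of its partner plus simplices of smaller key. In particular, $\partial'\partial'=0$.

We show that this small complex is acyclic. Coning with a fixed element of $\mathscr G$ gives an operator $s$ with $\partial s+s\partial=\mathrm{id}$. Let $\alpha$ be a homogeneous cochain with $\alpha\partial'=0$. Then $\alpha\pi\partial=0$, so $\alpha\pi=(\alpha\pi s)\partial$. By (T), choose $\gamma$ such that $\beta=\alpha\pi s+\gamma\partial$ vanishes on upper simplices. As $\beta\partial=\alpha\pi$, it vanishes on their boundaries too. Uniqueness in (T) gives $\beta=\beta\pi$, and therefore

$$\alpha(c_i)=\beta\partial c_i=\beta\partial'c_i.$$

Every cocycle is thus a coboundary.

Now add earlier columns of $\partial'$ to later ones until the last nonzero entries of the nonzero columns lie in different rows. By acyclicity, their positions $(i,j)$ partition $\{0,\dots,r\}$ into pairs with $i<j$ and $\dim c_j=\dim c_i+1$ (cf. [1]). Since $\partial'c_1=c_0$, one pair is $(0,1)$. This is (M).

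It remains to check that the argument is available in $U^1_2$. That theory has comprehension and induction for bounded formulas with set parameters. It can count bounded sets, and it can iterate such set constructions polynomially many times [4]. Lemma 2.3, and the identities for $\partial$ and $s$ on single simplices, are true universal sentences about polynomial-time functions. The column reduction is a finite fact depending only on $w$. All other steps are inductions on the key, apart from a bounded number of uses of existence in (T).

Write that system as $u=h+Au$, where $A$ strictly lowers keys and all keys are less than $2^m$. Matrix products are defined by counting modulo two, and their associativity and distributivity follow by induction on partial sums. Put $A_0=A$ and $A_{j+1}=A_j^2$. Then $A_j$ lowers keys by at least $2^j$, so $A_m=0$. Consequently

$$u=(1+A_0)(1+A_1)\cdots(1+A_{m-1})h$$

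satisfies $(1+A)u=(1+A_m)h=h$. This takes polynomially many matrix operations. Hence (F2) applies, and NEXT$(w)\in$ FREGE. ∎

**Proof of Theorem B.**

*Step 1: a function of $d$ variables.* Represent a cell by twice its centre. The cells become the integer points $z\in\prod[0,2N_i]$, and $\dim z$ is the number of odd coordinates. Put $\Omega=\prod[-\frac14,2N_i+\frac14]$ and

$$\kappa(t)=2\operatorname{sq}(t)-4\operatorname{sq}(t-\tfrac12)+2\operatorname{sq}(t-1),\qquad\beta(t)=\kappa(3t+2)-\kappa(3t-1).$$

The function $\kappa$ increases from $0$ to $1$ on $[0,1]$ and is constant on either side. Thus $\beta=1$ for $|t|\le\frac13$ and $\beta=0$ for $|t|\ge\frac23$. The products $\beta_z(x)=\prod_i\beta(x_i-z_i)$ form a $C^1$ partition of unity on $\Omega$.

For a critical cell put $A_z=(d+4)\rho(z)$. For a pair, with $\sigma$ a facet of $\tau$, put

$$A_\sigma(x)=A_\tau(x)=(d+4)\rho(\sigma)-\tfrac32(\tau-\sigma)^T\bigl(x-\tfrac12(\sigma+\tau)\bigr).$$

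With $\varphi(t)=\operatorname{dist}(t,2\mathbf Z)$, define

$$G=\sum_z\beta_zA_z,\qquad\Phi(x)=G(x)+\sum_i\varphi(x_i).$$

On the support of $\beta_z$, the function $A_z$ differs from $(d+4)\rho(z)$ by less than $2$. So $A_\tau\ge A_\sigma$ on the common support whenever $\sigma$ is a facet of $\tau$. Grouping cells which differ only in coordinate $i$, we obtain for nonintegral $x_i$

$$\varphi'(x_i)\,\partial_iG(x)\ \ge\ \sum_z\beta_z(x)\,\varphi'(x_i)\,\partial_iA_z. \tag{3.1}$$

*Step 2: a smooth circuit for $G$.* Let $\beta^0(t)=\sum_{l\in2\mathbf Z}\beta(t-l)$ and $\beta^1=1-\beta^0$. The function

$$a(t)=-t+\tfrac32\bigl(\operatorname{sq}(t+\tfrac13)-\operatorname{sq}(t-\tfrac13)\bigr)$$

equals $|t|$ for $|t|\ge\frac13$, and lies in $[0,\frac13]$ otherwise. For $j\ge1$, the map $t\mapsto a(t-2^j)$ therefore sends $[0,2^{j+1}]$ into $[0,2^j]$ and preserves $\beta^0$. Starting from $x_i+2$, polynomially many such maps lead to $[0,2]$, where $\beta^0(t)=\beta(t)+\beta(t-2)$.

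Fix $\nu\in\{0,1\}^d$. If $\prod_i\beta^{\nu_i}(x_i)\ne0$, exactly one cell $z\equiv\nu\pmod2$ has $\beta_z(x)\ne0$. It is given by $z_i=\nu_i+2\lfloor t_i\rfloor$, where $t_i=(x_i-\nu_i+1)/2$ has fractional part in $(\frac16,\frac56)$. Its binary digits are extracted from the top down by computing $\kappa(6(t-2^j))$ and subtracting $2^j$ times this digit from $t$.

From these digits a Boolean circuit computes the coefficients of $A_z$, by comparing $\rho$ at $z$ and its neighbors. Simulate it by $1-u$ and $uv$. Its gate values remain in $[0,1]$ even where digit extraction fails, and there the factor $\prod_i\beta^{\nu_i}(x_i)$ is zero. Summing over the $2^d$ parity classes gives a smooth circuit for $G$ of polynomial size, with values bounded by some $C$.

*Step 3: the quadratic program.* Lemmas 2.4 and 2.5 give a quadratic function $E_G$ whose partial minimum $\tilde G$ satisfies $\|D\tilde G-DG\|\le\eta$, where $\eta\le\frac1{10}$ is small. If the Hessian of $E_G$ has spectral norm at most $h$, put $\Lambda=h+h^2$. The auxiliary block of that Hessian is at least the identity. Hence $\Lambda$ bounds the Euclidean Lipschitz constant of $D\tilde G$. It also bounds every Schur complement on the $x$-variables obtained by eliminating some auxiliary variables and fixing the others.

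For $\varphi$ use the exact circuit

$$t_k=t+2,\qquad t_j=|t_{j+1}-2^j|\quad(j=k-1,\dots,0),\qquad\varphi(t)=1-t_0,$$

where $2^k>2\max_iN_i+3$. Apply Lemma 2.5 with $\varepsilon<1/(8k)$ and large $W_0\ge2\Lambda$, obtaining $E_\varphi$ and its partial minimum $\tilde\varphi$.

Let $|t-z|\le\frac12$, with $z$ an integer. At $z$ exactly one gate has argument zero, namely the one for which $2^j$ exactly divides $z+2$. All other gates keep fixed slopes $\pm1$. Let $\ell,s,\gamma,W$ be the quantities of Lemma 2.5 for the distinguished gate. Then $\gamma=(-1)^z$. Substituting (2.4) for the earlier gates gives, with a fixed sign $e$,

$$\ell=e(t-z)-\gamma s\sum_{i\text{ earlier}}\frac1{2W_i},\qquad s=\operatorname{clip}(2W\ell),\qquad\tilde\varphi'(t)=e\gamma s.$$

The sum is at most $1/(22W)$. Consequently

$$\tilde\varphi'(t)=\operatorname{clip}\frac{t-z}{\mu_z},\qquad\mu_z=\frac{(-1)^z}{2W}+\sum_{i\text{ earlier}}\frac1{2W_i}. \tag{3.2}$$

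Here $\mu_z$ has sign $(-1)^z$ and $|\mu_z|\le1/W_0$. For $|t-z|<|\mu_z|$, formula (2.4) also shows that the auxiliary variables satisfy strict complementarity.

Let $f=E_G+\sum_iE_\varphi(x_i,\cdot)$, with $x\in\Omega$ and separate auxiliary variables in each summand. By strict convexity in those variables, the KT points of $f$ correspond bijectively to those of

$$\tilde\Phi(x)=\tilde G(x)+\sum_i\tilde\varphi(x_i)\quad\text{on }\Omega.$$

*Step 4: location of the KT points.* Let $x$ be a KT point of $\tilde\Phi$, and suppose that $\operatorname{dist}(x_i,\mathbf Z)>\frac13$. Then $\partial_i\tilde\Phi=0$ and $\tilde\varphi'(x_i)=\varphi'(x_i)$, so the left side of (3.1) is at most $-\frac9{10}$. A term on the right is negative only if $z$ is paired with its neighbor in direction $i$ on the other side of $x_i$. Such cells must therefore have total weight at least $\frac35$.

Each cell has at most one partner, so this happens for at most one $i$. But then only two cells have positive weight, and they form a pair. This gives

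$$\varphi'(x_i)\,\partial_i\tilde\Phi(x)\le1-\tfrac32+\tfrac1{10}<0,$$

a contradiction.

Hence $\|x-z\|\le\frac13$ for some cell $z$, and $DG(x)=DA_z$. If $z$ belongs to a pair $(\sigma,\tau)$, then $\tau-\sigma$ is a feasible direction along which the derivative is at most $1-\frac32+\frac1{10}$. So $z$ is critical and $\|D\tilde G(x)\|\le\frac1{10}$. If $x$ were on $\partial\Omega$, an inward coordinate direction would decrease $\tilde\Phi$. By (3.2), the KT conditions near $z$ are thus equivalent to

$$x_i=z_i-\mu_{z_i}\partial_i\tilde G(x),\qquad i=1,\dots,d. \tag{3.3}$$

For each critical $z$, the right side is a Euclidean contraction of the cube $\|x-z\|\le\frac14$, with factor at most $\frac12$. There is exactly one solution. We approximate it by iteration, each step being a convex quadratic program followed by rounding, and make it exact by Lemma 2.1. Conversely, rounding $x$ gives $z$.

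*Step 5: indices and values.* At this KT point all $x_i$ are free. In either $Q_F$ or $Q_S$, eliminate the positive definite block of auxiliary variables. What remains is $\operatorname{diag}(1/\mu_{z_i})$ plus a matrix of norm at most $\Lambda$. It is nonsingular and has $\dim z$ negative eigenvalues. The point is therefore strongly stable with s.index $\dim z$.

Finally, $\tilde\varphi'=\varphi'$ outside intervals of length $2/W_0$ around the integers. For small $\eta$ and large $W_0$, the function $\tilde\Phi-\Phi$ varies by less than one on $\Omega$. At the solution of (3.3), the number $\Phi(x)-(d+4)\rho(z)$ lies in $[0,d]$. So the values are ordered as $\rho$ is. ∎

**Proof of Theorem C.** By Lemma 2.8 it suffices to construct a complex with two Morse orders. Apart from revealing cells, the first must have critical cells of dimensions $k_1,\dots,k_r$, in this sequence, and the second a single critical vertex.

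Fix $D\ge0$ with $D\ge k_i$ for all $i$. For nonnegative integers $m_0,\dots,m_D$, let $H(m_D)$ be the base point with $m_D$ further isolated vertices. Let $H(m_j,\dots,m_D)$ be $\Sigma H(m_{j+1},\dots,m_D)$ with $m_j$ further isolated vertices.

The complex $H=H(m_0,\dots,m_D)$ has $m_j$ maximal cells of dimension $j$, for each $j$, whose removal leaves a complex built from the base point by pairs. This follows by induction. Under suspension with poles $a,a'$, a removed cell $\sigma$ is paired with $a\sigma$, and $a'\sigma$ becomes the removed cell. Being maximal, the removed cells can be added last, as critical cells, in any sequence.

By Lemma 2.7(i), increasing two consecutive entries $m_j,m_{j+1}$ by one does not change $H$ up to $\approx$. Two vectors with the same alternating sum differ by an integer combination of such increments, so they can be increased to a common vector. Hence

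$$H \text{ depends, up to} \approx, \text{ only on }\textstyle\sum_j(-1)^jm_j. \tag{3.4}$$

Since $\Sigma o\approx o$, we have $H\approx o$ if the sum is $0$, and $H\approx o^+$ if it is $1$. If $R\in$ PPAD, Lemma 2.7(ii) and induction give $H\approx o\approx o^+$ for all vectors.

Case 1: (W) *holds.* Let $m_j$ be the number of $i\ge2$ with $k_i=j$. Then $H$ has an order with critical dimensions $w$. Either (E) holds and the sum in (3.4) is $0$, or $R\in$ PPAD. In both cases $H\approx o$. A complex $Z$ with $H\nearrow Z$ and $o\nearrow Z$ carries the two orders.

Case 2: (W) *fails.* Let $m_j$ be the number of all $i$ with $k_i=j$. Now $H\approx o^+$, so there is a complex $Z'$ with $H\nearrow Z'$ and $\{o,b\}\nearrow Z'$.

Reduce the instance to (1.2). Build a forest $J$ by adding the vertices $u$ in order of $P(u)$. If $P(h(u))<P(u)$, pair $u$ with an edge to $h(u)$. Otherwise $u$ is a revealing vertex. Thus $\varnothing\nearrow J$.

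Identify one vertex of $J$ with $o$, and put $Z=J\cup Z'$. For the first order build $J$, then the rest of $H$, then the rest of $Z'$. The base point is already present, so the critical cells contributed by $H$ have dimensions $w$. For the second order build $J$, add the critical vertex $b$, and build the rest of $Z'$. ∎

**REMARK 3.1.** In all the hard instances, every KT point is strongly stable and their values are distinct. The difficulty is not caused by degenerate stationary points.

**REMARK 3.2.** The reductions use coefficients of exponential magnitude and an unbounded number of variables. We make no claim for unary coefficients or fixed $n$. The upper bounds are proved for boxes only.

## 4. Some consequences

The classical Morse relations ignore the order of the values. Let $n_k$ be the number of listed points of s.index $k$. On a box the relations consist of (E) and the inequalities

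$$n_k-n_{k-1}+\dots+(-1)^kn_0\ \ge\ (-1)^k,\qquad k\ge0. \tag{4.1}$$

**COROLLARY 4.1.** *Fix numbers $n_0,n_1,\dots$, almost all zero. Suppose that $\mathscr P$ is given with $n_k$ strongly stable KT points of s.index $k$ for each $k$, with distinct values in any order.*

(i) *If* (E) *and all inequalities* (4.1) *hold, deciding whether there is a further KT point is* NP*-complete.*

(ii) *If* (E) *fails, finding one is* CLS*-complete for $n_0=0$ and* PPAD*-complete for $n_0\ge1$.*

(iii) *If* (E) *holds and some inequality fails, finding one is* PLS*-complete for $n_0=0$ and* FREGE*-complete for $n_0\ge1$.*

PROOF. The relations hold exactly when $\sum_kn_kt^k=1+(1+t)U(t)$ for a polynomial $U$ with nonnegative integer coefficients. This is the case exactly when some ordering satisfies (M). Some ordering satisfies (W) exactly when $n_0\ge1$. Apply Theorem A to the finitely many orderings, using CLS $\subset$ PPAD and PLS $\subset$ FREGE. ∎

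The sequence $(2)$ satisfies (E) and violates (4.1) only for $k=0$. For $k\ge1$, the sequence $(0,k-1,k+2)$ satisfies (E) and violates only the $k$th inequality. Thus the zeroth Morse inequality has the strength of PLS, and each higher one, taken alone, has the full strength of FREGE.

**COROLLARY 4.2.** *Let $w$ satisfy* (W) *and* (E) *but not* (M), *for example $w=(0,0,3)$ or $w=(0,1,0)$.*

(i) *If* NEXT$(w)$ *belongs to one of* PLS, PPAD, PPA, PPP, *then that class contains all four.*

(ii) *A polynomial-time algorithm for* NEXT$(w)$ *would factor integers in randomized polynomial time.*

PROOF. Statement (i) follows from Theorem A and (F1). For (ii), use in addition the randomized reduction of factoring to a problem in PPA [12]. ∎

Unless one of the inclusions in (i) holds, neither a descent method (PLS) nor a pathfollowing method (PPA) with polynomial-time steps can be guaranteed to reach the missing point, however many steps it takes. In this sense the lower level sets studied in [11] carry more information than the degree.
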